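# Adaptive Coordinate Sampling without Importance Weights for Stochastic Primal-Dual Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method that samples coordinates according to their residuals may divide each step by the sampling probability, or it may leave the step unweighted. To first order in the step size, only the second choice changes the mean motion of the iterates. We determine when that choice is safe. A continuous, scale-invariant rule converges with small steps on all strongly monotone Lipschitz problems if and only if its mean step, as a function of the residual, is proportional to a gradient. Consequently, a safe rule that treats the primal and dual residuals separately must be stationary. Among nontrivial mixtures of the uniform distribution with the $\kappa$-th power of the residual, only $\kappa=2$ can be made safe. The failure is not confined to abstract problems: for every $\kappa>0$, the method SPD1-VR-AIS of Liu et al. (2021) diverges exponentially in mean on an open set of ridge regression instances, however small the steps are. For $\kappa=2$, we repair the rule by dividing the mixing weight between the two sides in proportion to their residual energies. The resulting proximal method converges linearly, and its rate improves with the concentration of the residual.

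*Keywords:* primal-dual methods; adaptive coordinate sampling; monotone operators; integrability

## 1. Introduction

Training a linear predictor on feature vectors $a_1,\dots,a_n\in\mathbb R^d$ means solving

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\phi_i(a_i^\top x)+\sum_{j=1}^d g_j(x_j).\tag{1}$$

We assume that each $\phi_i$ is convex and $(1/\gamma)$-smooth, and that each $g_j$ is closed and $\lambda$-strongly convex. Our two examples are ridge regression, where $\phi_i(u)=(u-b_i)^2/2$ and $g_j(u)=\lambda u^2/2$, and the support vector machine (SVM) with smoothed hinge loss and $(\ell_1+\ell_2)$-regularizer. Let $A$ have rows $a_i^\top$ and columns $A^j$. Conjugating the losses turns (1) into

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^n}\ \frac1n y^\top Ax-\frac1n\sum_{i=1}^n\phi_i^*(y_i)+\sum_{j=1}^d g_j(x_j).\tag{2}$$

SPDC (Zhang and Xiao, 2017), DSPDC (Yu et al., 2015) and SPD1-VR (Tan et al., 2018) solve (2) by random coordinate updates. Liu et al. (2021) equipped all three with adaptive importance sampling (AIS). If $r\in\mathbb R^n$ collects the dual gradient maps, their *power rule* selects coordinate $i$ with probability

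$$p_i=\frac{1-\delta}{n}+\delta\,\frac{|r_i|^\kappa}{\sum_k|r_k|^\kappa}.\tag{3}$$

In the doubly stochastic methods, a second copy of (3) selects the primal coordinate.

Their three algorithms differ in an important respect. SPDC-AIS and DSPDC-AIS divide the dual step by $np_i$, so the probabilities cancel from the expected step to first order. SPD1-VR-AIS has no such weights. It performs well in their experiments but is not analyzed. This raises the question studied here: *which adaptive rules can be used without importance weights?*

For minimization the issue does not arise, since every short coordinate step is a descent step (Csiba et al., 2015; Nutini et al., 2015). The analyses that we know for saddle-point problems avoid it. They fix the distribution (Chambolle et al., 2018; Xiao and Liu, 2026), reweight the steps (Shibagaki and Takeuchi, 2017), or freeze the distribution after a warm-up (Pham and Tran, 2026). Frommer and Szyld (2022) analyze greedy relaxation for nonsymmetric linear systems under generalized diagonal dominance.

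The closest ideas come from game theory. Hofbauer and Sandholm (2009), following Hart and Mas-Colell (2001), showed that an integrability condition suffices for convergence of certain dynamics in monotone games, and that cycling can occur without it. Fox and Shamma (2013) recast their argument in terms of passivity. The sufficiency half of our criterion adapts this idea. Converse results are known when payoffs have their own dynamics (Mabrok and Shamma, 2016), and for higher-order replicator dynamics by linearization (Abdelraouf et al., 2026). Neither settles our question, because our problems are static and the mean step of (3) has no linearization at the solution.

In this paper, we prove that integrability is both necessary and sufficient (Theorem 1), and we determine when separate rules and power rules satisfy it (Theorem 2). One consequence is that the uniform term in (3) can itself cause divergence. When all coordinates are sampled from one distribution, the cases $\delta=0$ and $\delta=1$ are both safe, but their mixtures are unsafe unless $\kappa=2$. We then return to (2). We show that SPD1-VR-AIS can diverge on ridge regression (Theorem 3), and we give an unweighted adaptive method with an explicit linear rate (Theorem 4).

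## 2. UNWEIGHTED ADAPTIVE SAMPLING

In this section we seek the zero $z^*$ of an $L$-Lipschitz, $\mu$-strongly monotone map $F:\mathbb R^N\to\mathbb R^N$, where $N\ge2$. Smooth instances of (2) have this form with $z=(x,y)$. We call $r=F(z)$ the residual. Norms are Euclidean, and $\mathbb E_k$ denotes expectation given the history up to iteration $k$.

### 2.1. The Drift of a Sampling Rule

Partition the coordinates into blocks $B_\ell$ of sizes $n_\ell$, with step factors $\sigma_\ell>0$. A *rule* assigns a probability vector to each block, with $p(tr)=p(r)$ for all $t\neq0$. An unweighted iteration draws one index $i$ from each block $B_\ell$ and replaces $z_i$ by $z_i-h\sigma_\ell r_i$. A variable that is updated in every iteration is a block of size one. The expected step is $-hD(r)$, where

$$D_i(r)=\sigma_\ell\,p_i(r)\,r_i,\qquad i\in B_\ell.\tag{4}$$

In general, a *drift* is a continuous map $D:\mathbb R^N\to\mathbb R^N$ such that $D(tr)=tD(r)$ for all real $t$ and $\langle D(r),r\rangle>0$ for $r\ne0$. To accommodate proximal and extragradient corrections, we consider all iterations satisfying

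$$z^{k+1}=z^k-hv^k,\qquad \|v^k\|\le C\|F(z^k)\|,\qquad \|\mathbb E_kv^k-D(F(z^k))\|\le Ch\|F(z^k)\|.\tag{5}$$

A drift is *integrable* if there is a positive, 2-homogeneous $C^1$ function $V$ on $\mathbb R^N\setminus\{0\}$ with $\nabla V=\chi D$ for some scalar function $\chi$. Euler's identity gives $\chi=2V/\langle D(r),r\rangle>0$. Integrability therefore means that $d\log V=2\omega$, where

$$\omega=\frac{\langle D(r),dr\rangle}{\langle D(r),r\rangle}.$$

### 2.2. Convergence Analysis

**Theorem 1.** *Fix a drift $D$ and the constant $C$ in (5).*

*(a) Suppose that $D$ is integrable. For all $0<\mu\le L$ there are $h_0,c>0$ such that every iteration (5) with $h\le h_0$, on any $\mu$-strongly monotone and $L$-Lipschitz $F$, satisfies*

$$\mathbb E\|z^k-z^*\|^2\le c^{-1}e^{-chk}\|z^0-z^*\|^2.$$

*(b) Suppose that $D$ is not integrable. There are a skew-symmetric matrix $S$ of rank two, constants $\mu,h_0,c>0$, and a nonempty open cone of initial points such that every iteration (5) with $h\le h_0$ on $F(z)=Sz+\mu z$ satisfies*

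$$\mathbb E\|z^k\|\ge c\,e^{chk}\|z^0\|.$$

Part (b) needs two tools. The first is a version of the ODE method of stochastic approximation (Benaïm, 1999), which transfers growth from a low-dimensional flow to a random iteration.

Call a continuous, positively homogeneous vector field $X$ on $\mathbb R^m$ *expanding* if there are a closed cone $\mathcal K$ with nonempty interior and a time $\Theta>0$ such that every solution of $\dot u=X(u)$ with $u(0)\in\mathcal K\setminus\{0\}$ satisfies

$$u(\Theta)\in\operatorname{int}\mathcal K,\qquad\|u(\Theta)\|\ge4\|u(0)\|.$$

**Lemma 1.** *Let $X$ be expanding. There is $\eta>0$, depending only on $X$, such that for every surjective linear map $\Pi:\mathbb R^N\to\mathbb R^m$ and every $C>0$, there are $\eta',c>0$ and a nonempty open cone $\mathcal U$ with the following property.*

*Let $z^{k+1}=z^k+h_kv^k$ with $z^0\in\mathcal U$, where the steps $h_k\in(0,\eta']$ are deterministic and $\sum_kh_k=\infty$. Suppose that $\|v^k\|\le C\|z^k\|$ and $\mathbb E_kv^k=g^k+e^k$, where*

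$$\|\Pi g^k-X(\Pi z^k)\|\le\eta\|\Pi z^k\|,\qquad\|g^k\|\le C\|\Pi z^k\|,\qquad\|e^k\|\le\eta'\|z^k\|.\tag{6}$$

*Then $\mathbb E\|z^k\|\ge c\exp\big(c\sum_{j<k}h_j\big)\|z^0\|$ for all $k$.*

*Proof.* Consider steps $h_j\le\eta$ with $\sum_{j<K}h_j\in[\Theta,\Theta+\eta]$. Call $u^0,\dots,u^K$ an $\eta$-orbit if $u^0$ is a unit vector in $\mathcal K$ and

$$u^k=u^0+\sum_{j<k}h_jX^j+R^k,\qquad\|X^j-X(u^j)\|\le\eta\|u^j\|,\qquad\|R^k\|\le\eta.$$

For $\eta\le1$, Gronwall's inequality bounds all $\eta$-orbits by a constant $C_X$. The linear interpolations of $u^k-R^k$ are therefore uniformly Lipschitz. By the Arzelà–Ascoli theorem, any sequence of them with $\eta\to0$ has a subsequence converging to a solution of $\dot u=X(u)$. Hence we can fix $\eta\le1$ so that every $\eta$-orbit has $u^K\in\mathcal K$ and $\|u^K\|\ge3$.

Choose $M\ge CC_X(\Theta+1)+1$ so large that

$$\mathcal K'=\{z\ne0:\ \Pi z\in\mathcal K,\ \|z\|\le M\|\Pi z\|\}$$

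has nonempty interior, and let $\mathcal U$ be that interior. Take $\eta'\le\min\{\eta,1/(2C)\}$ and divide the iterations into periods whose steps sum to a number in $[\Theta,\Theta+\eta]$.

Consider a period $z^0,\dots,z^K$ that starts in $\mathcal K'$, scaled so that $\|\Pi z^0\|=1$. Its iterates have norm at most $M_1=Me^{C(\Theta+1)}$. The remainder $\sum_{j<k}h_j(v^j-g^j)$ is a martingale with second moment at most $C^2M_1^2(\Theta+1)\eta'$, plus a term of norm at most $M_1(\Theta+1)\eta'$. For small $\eta'$, Doob's inequality shows that, with conditional probability at least $2/3$, all these remainders have norm at most $1$ and their images under $\Pi$ have norm at most $\eta$.

On this event $(\Pi z^k)$ is an $\eta$-orbit, and

$$\|z^K\|\le M+CC_X(\Theta+1)+1\le2M.$$

Thus $z^K\in\mathcal K'$ and $\|\Pi z^K\|\ge3$. After $j$ periods, $\mathbb E\|\Pi z\|$ is at least $2^j$ times its initial value. Within a period, $\|z\|$ stays above $e^{-2C(\Theta+1)}$ times its starting value. The claim follows. □

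The second tool says that integrability can be tested on planes. For smooth forms, it is the theorem that a one-form on real projective space with zero integrals over all lines is exact (Michel, 1978). We include a proof covering continuous forms.

**Proposition 1.** *If $\omega$ has zero integral over every great circle of the unit sphere, then $D$ is integrable.*

*Proof.* It suffices to show that $\omega=d\Psi$ on the sphere. Indeed, put $V(r)=\|r\|^2\exp(2\Psi(r/\|r\|))$. The forms $d\log V$ and $2\omega$ are then scale-invariant and agree on both tangential and radial vectors.

For $N=2$, exactness is the hypothesis. Let $N\ge3$. Average the rotations of $\omega$ against a smooth approximate identity on $SO(N)$. This gives smooth forms that converge uniformly to $\omega$, are invariant under $r\mapsto-r$, and have zero integrals over great circles. A uniform limit of exact forms is exact, so we may assume that $\omega$ is smooth.

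On any great 2-sphere, write $d\omega=f\,d\mathrm{Area}$. The antipodal map preserves $\omega$ and reverses orientation, so $f$ is odd. By Stokes' theorem, $f$ integrates to zero over every hemisphere. By the Funk–Hecke formula, integration over hemispheres multiplies spherical harmonics of odd degree $k$ by

$$2\pi\int_0^1P_k(t)\,dt=\frac{2\pi P_{k-1}(0)}{k+1}\ne0,$$

where $P_k$ is the Legendre polynomial. Hence $f=0$. Every tangent 2-plane is tangent to a great 2-sphere, so $d\omega=0$. Since the sphere is simply connected, $\omega$ is exact. □

*Proof of Theorem 1.* (a) Fix a small $t_0>0$. Let $h\le t_0^2$, $K=\lceil t_0/h\rceil$, $t=Kh$ and $r=F(z^0)\neq0$. The error terms below refer to $t_0\to0$ and depend only on $D$, $C$ and $L$.

By (5), $\|F(z^k)-r\|\le(e^{LCt}-1)\|r\|$ for $k\le K$. The martingale part of $z^K-z^0$ has expected norm $O(\sqrt{th})\|r\|$. Uniform continuity of $D$ on bounded sets and homogeneity give

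$$\mathbb E\|z^K-(z^0-tD(r))\|=o(t)\|r\|.$$

Strong monotonicity gives $\langle D(r),F(z^0-tD(r))-r\rangle\le-\mu t\|D(r)\|^2$. Expanding $V$ at $r$, we obtain

$$\mathbb E\,V(F(z^K))\le V(r)-\mu t\,\chi(r)\|D(r)\|^2+o(t)\|r\|^2.$$

Both $V(r)$ and $\chi(r)\|D(r)\|^2$ lie between positive multiples of $\|r\|^2$. For small $t_0$, the right-hand side is thus at most $(1-c't)V(r)$ with $c'>0$. Iterating this estimate and using $\mu\|z-z^*\|\le\|F(z)\|\le L\|z-z^*\|$ proves (a).

(b) By Proposition 1, there is $U\in\mathbb R^{N\times2}$ with orthonormal columns such that $\omega$ has a nonzero integral $I$ over the circle $U(\cos\theta,\sin\theta)^\top$. Exchanging the columns if necessary, assume that $I>0$. Let $J$ be the rotation by $\pi/2$, and set

$$f(u)=U^\top D(Uu),\qquad X(u)=-Jf(u).$$

Let $f_1(\theta)>0$ and $f_2(\theta)$ be the radial and angular components of $f$ on the unit circle. In polar coordinates, $\dot u=X(u)$ reads

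$$\dot\theta=-f_1(\theta),\qquad\frac{d}{dt}\log\|u\|=f_2(\theta).$$

Each revolution takes a fixed time and increases $\log\|u\|$ by $\int_0^{2\pi}f_2/f_1\,d\theta=I$. Hence $X$ is expanding with $\mathcal K=\mathbb R^2$.

Put $S=UJU^\top$, $\Pi=JU^\top$ and $g^k=-D(Sz^k)$. Since $Sz=U\Pi z$, we have $\Pi g^k=X(\Pi z^k)$ and $\|g^k\|=O(\|\Pi z^k\|)$. For $\mu\le1$ we also have $\|v^k\|\le2C\|z^k\|$ and

$$\|-\mathbb E_kv^k-g^k\|\le\|D(Sz^k+\mu z^k)-D(Sz^k)\|+2Ch\|z^k\|.$$

This is at most $\eta'\|z^k\|$ when $\mu$ and $h$ are small. Lemma 1, applied to the increments $-v^k$, proves (b). □

**Remark 1.** With importance weights, the expected step in coordinate $i\in B_\ell$ is $-h\sigma_\ell r_i/n_\ell$. This drift is integrable. Part (a) therefore covers weighted steps with any history-dependent probabilities that are bounded away from zero.

### 2.3. The Integrable Rules

Call a rule *separate* if the probabilities in each block depend only on the residual of that block, and do so continuously where that residual is nonzero. Call it *stationary* if the probabilities are constant. Define the scores and energies

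$$s_i=\sigma_\ell r_i^2\quad(i\in B_\ell),\qquad E_\ell=\frac1{n_\ell}\sum_{i\in B_\ell}s_i,\qquad E=\sum_\ell E_\ell.$$

**Theorem 2.** *Consider rules for which (4) is a drift, and let $\kappa>0$.*

*(a) With at least two blocks, a separate rule is integrable if and only if it is stationary.*

*(b) With one block of size at least three, the power rule with constant $\delta\in[0,1]$ is integrable if and only if $\kappa=2$ or $\delta\in\{0,1\}$.*

*(c) With at least two blocks, let block $B_\ell$ use the power rule with a mixing weight $\delta_\ell(r)\in[0,1]$ that is a continuous, scale-invariant function of the entire residual. If $\kappa\ne2$, integrability forces $\delta_\ell\equiv0$ whenever $n_\ell\ge3$. If $\kappa=2$, the rule is integrable for the balanced weights*

$$\delta_\ell=\delta\,E_\ell/E,\qquad\delta\in[0,1].\tag{7}$$

*Proof.* We begin with the positive assertions. A stationary rule has $V=\langle D(r),r\rangle$. A single block with $\delta=1$ has $V=\|r\|_{\kappa+2}^2$. For $\kappa=2$ and the weights (7), define

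$$Q=E^2+\delta\sum_\ell\Big(\frac1{n_\ell}\sum_{i\in B_\ell}s_i^2-E_\ell^2\Big)\ \ge\ E^2.\tag{8}$$

Then

$$\frac{\partial Q}{\partial s_i}=\frac2{n_\ell}\,(E-\delta E_\ell+\delta s_i)=2Ep_i.\tag{9}$$

So $\nabla_rQ=4ED$, and we may take $V=\sqrt Q$. With one block, (7) is the constant $\delta$, so this also covers $\kappa=2$ in (b).

For necessity in (a), write $\mathcal E(r)=\langle D(r),r\rangle$. Split the coordinates into one block and the rest, and fix nonzero vectors $a$ and $a'$ in the two parts. On the plane of points $(ua,u'a')$, separateness gives

$$\mathcal E=u^2\mathcal E(a,0)+u'^2\mathcal E(0,a'),\qquad\langle D,dr\rangle=\tfrac12\,d\mathcal E.$$

Thus $d\log V=d\log\mathcal E$ on this plane, and $V/\mathcal E$ takes the same value at $(a,a')$, $(a,0)$ and $(0,a')$. Since $a$ and $a'$ are arbitrary, $V/\mathcal E$ is constant. It follows that $\mathcal E$ is $C^1$ with $\nabla\mathcal E=2D$.

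Now let $r$ have support exactly $B_\ell$, and put $r_i(t)=\operatorname{sgn}(r_i)\sqrt{r_i^2+t}$ for $i\in B_\ell$ and $t\ge0$. Then $\frac d{dt}\mathcal E(r(t))=\sigma_\ell\sum_{i\in B_\ell}p_i=\sigma_\ell$. Hence

$$\mathcal E(r)=\mathcal E(r(t))-\sigma_\ell t=\sigma_\ell\sum_{i\in B_\ell}p_i(r(t))\,r_i^2.$$

Letting $t\to\infty$ gives $\mathcal E(r)=\sigma_\ell\sum_ip_i(\operatorname{sgn}r)r_i^2$. Differentiating shows that $p$ is constant on each open orthant of the block. By continuity it is constant.

For necessity in (b) and (c), let $\kappa\ne2$, $q=\kappa+2$ and $n_\ell\ge3$. Write $\Sigma_a=\sum_{i\in B_\ell}|r_i|^a$. Take a point whose entries have distinct nonzero absolute values. Near this point, $\Sigma_2,\Sigma_q,\Sigma_\kappa$ can replace three coordinates of $B_\ell$, because their Jacobian is a nonzero multiple of a generalized Vandermonde determinant with distinct exponents. In the new coordinates, $dV=\chi\langle D,dr\rangle$ gives

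$$\frac{\partial V}{\partial\Sigma_\kappa}=0,\qquad\frac{\partial V}{\partial\Sigma_2}=\frac{\chi\sigma_\ell(1-\delta_\ell)}{2n_\ell},\qquad\frac{\partial V}{\partial\Sigma_q}=\frac{\chi\sigma_\ell\,\delta_\ell}{q\,\Sigma_\kappa}.$$

By the first identity, $V$ and all its partial derivatives are locally independent of $\Sigma_\kappa$. In (b) with $0<\delta<1$, the ratio of the last two expressions does depend on $\Sigma_\kappa$, a contradiction.

In (c), any other block $B_{\ell'}$ gives $\chi=\sum_{j\in B_{\ell'}}\partial_jV/(\sigma_{\ell'}r_j)$, so $\chi$ is independent of $\Sigma_\kappa$. Then both $\delta_\ell$ and $\delta_\ell/\Sigma_\kappa$ are independent of $\Sigma_\kappa$, which forces $\delta_\ell=0$. The points considered are dense, and continuity finishes the proof. □

## 3. DOUBLY ADAPTIVE SAMPLING

The matrix $S$ in Theorem 1(b) may couple coordinates within a block, so that example need not have the form (2). In this section we establish both the failure and the repair within (2).

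### 3.1. SPD1-VR-AIS

An epoch of SPD1-VR-AIS starts from a snapshot $(\tilde x,\tilde y)$ and performs $T$ inner iterations. Each draws dual indices $i,i'$ and primal indices $j,j'$ from the power rules at the snapshot, with mixing weight $\delta_k$ in epoch $k$. It computes

$$\begin{aligned}\bar x_j&=\operatorname{prox}_{\tau g_j}\big(x_j-\tau[a_{i'j}(y_{i'}-\tilde y_{i'})+(A^\top\tilde y)_j/n]\big),\\ \bar y_i&=\operatorname{prox}_{(\sigma/d)\phi_i^*}\big(y_i+\sigma[a_{ij'}(x_{j'}-\tilde x_{j'})+(A\tilde x)_i/d]\big).\end{aligned}$$

It then updates $x_j$ and $y_i$ by the same formulas, with the correction terms replaced by $a_{ij}(\bar y_i-\tilde y_i)$ and $a_{ij}(\bar x_j-\tilde x_j)$.

This is Algorithm 3 of Liu et al. (2021). We read its dual signs and restart point as in Tan et al. (2018): the dual variable ascends, and each epoch starts at the current snapshot. Only the marginal laws of the indices matter below, so drawing them from presampled pools is also covered.

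**Theorem 3.** *For every $\kappa>0$ and $\underline\delta\in(0,1]$, there are dimensions $n,d$, a nonempty open set $\mathcal A\subset\mathbb R^{n\times d}$ and $c>0$ with the following property. Apply SPD1-VR-AIS to ridge regression with $A\in\mathcal A$, arbitrary labels, and any deterministic schedule $\delta_k\in[\underline\delta,1]$. If*

$$\lambda^2/c\le\sigma/\tau\le c\qquad\text{and}\qquad T\sqrt{\tau\sigma}\le c,\tag{10}$$

*then, from a nonempty open set of initial points, the expected distance from the $k$-th snapshot to the saddle point grows exponentially in $k$.*

For small $\lambda$, condition (10) includes the ratio $\sigma/\tau=n\lambda$ prescribed by Tan et al. (2018), with any fixed epoch length and all sufficiently small steps.

The proof reduces the mean dynamics to a planar oscillator whose restoring force is not a gradient. Such forces are called curl forces in mechanics (Berry and Shukla, 2012). Identify $\mathbb R^2$ with $\mathbb C$. For a compactly supported probability measure $\nu$ that is not carried by a line, define

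$$f_\nu(\xi)=\frac{\int|\langle a,\xi\rangle|^\kappa\langle a,\xi\rangle\,a\,d\nu(a)}{\int|\langle a,\xi\rangle|^\kappa\,d\nu(a)},\qquad f_\nu(0)=0.$$

**Proposition 2.** *There are such measures $\nu_0$ and $\nu$ for which $f_{\nu_0}(\xi)=\xi$ and the field $X(\xi,\xi')=(\xi',-f_\nu(\xi))$ on $\mathbb R^4$ is expanding.*

*Proof.* Put $q=\kappa+2$ and $I_s(\xi)=\int|\langle a,\xi\rangle|^sd\nu$, so that $f_\nu=\nabla I_q/(qI_\kappa)$. For $j=1,2$, let $\nu$ give mass $1/2$ to the circle $|a|=j$, with angular density proportional to $1+\epsilon c_j\cos(2\arg a)$. Using

$$\frac{\int_0^{2\pi}|\cos t|^s\cos2t\,dt}{\int_0^{2\pi}|\cos t|^s\,dt}=\frac s{s+2}$$

and writing $\theta=\arg\xi$, we find

$$I_s(\xi)=C_s|\xi|^s(1+\epsilon k_s\cos2\theta),\qquad k_s=\frac s{s+2}\cdot\frac{c_1+2^sc_2}{1+2^s}.$$

Dilating $\nu$ by a factor $t$ multiplies $f_\nu$ by $t^2$. After a dilation independent of $\epsilon$,

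$$f_\nu(\xi)=\xi\Big[1+\epsilon(k_q-k_\kappa)\cos2\theta-\frac{2\mathrm i\epsilon k_q}{q}\sin2\theta+O(\epsilon^2)\Big].$$

The case $\epsilon=0$ gives $\nu_0$. The linear map $(c_1,c_2)\mapsto(k_\kappa,k_q)$ is invertible. With $c_0=11/20$, choose $k_q=-q(1-c_0)/2$ and $k_\kappa=k_q-1-c_0$. Then

$$f_\nu(\xi)=\xi+\epsilon P(\xi)+O(\epsilon^2|\xi|),\qquad P(\xi)=\xi^2/\bar\xi+c_0\bar\xi.$$

We treat $\ddot\xi=-f_\nu(\xi)$ by first-order averaging. Define $\alpha,\beta,\zeta$ by

$$\xi=\alpha e^{\mathrm it}+\beta e^{-\mathrm it},\qquad\dot\xi=\mathrm i\alpha e^{\mathrm it}-\mathrm i\beta e^{-\mathrm it},\qquad\zeta=\beta/\bar\alpha.$$

Up to terms of order $\epsilon^2|\xi|$, we have $\dot\alpha=\frac{\mathrm i\epsilon}2Pe^{-\mathrm it}$ and $\dot\beta=-\frac{\mathrm i\epsilon}2Pe^{\mathrm it}$. For fixed $\alpha,\beta$ with $|\zeta|<1$,

$$\frac1{\bar\xi}=\frac{e^{\mathrm it}}{\bar\alpha}\sum_{k\ge0}(-\bar\beta/\bar\alpha)^ke^{2\mathrm ikt}.$$

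The Fourier coefficients of $P(\xi)$ at $e^{\mathrm it}$ and $e^{-\mathrm it}$ are therefore $\alpha(2\zeta-\zeta|\zeta|^2+c_0\bar\zeta)$ and $\bar\alpha(\zeta^2+c_0)$. Since $P$ is Lipschitz, the time-$2\pi$ map satisfies, uniformly for $|\zeta|\le3/4$,

$$\begin{aligned}\alpha^+/\alpha&=1+\mathrm i\pi\epsilon\,(2\zeta-\zeta|\zeta|^2+c_0\bar\zeta)+O(\epsilon^2),\\ \zeta^+&=\zeta+\pi\epsilon Z(\zeta)+O(\epsilon^2),\end{aligned}\tag{11}$$

where $Z(\zeta)=-\mathrm i\,[(1-c_0)\zeta^2+c_0-2|\zeta|^2+|\zeta|^4]$. In real coordinates $\zeta=u+\mathrm iv$,

$$Z=\Big(2(1-c_0)uv,\ \ (1+c_0)u^2+(3-c_0)v^2-c_0-(u^2+v^2)^2\Big).$$

This field vanishes at $\zeta_0=-\mathrm i/2$, with Jacobian $\operatorname{diag}(-9/20,-39/20)$. At the same point, (11) gives $\alpha^+/\alpha=1+\frac35\pi\epsilon+O(\epsilon^2)$.

Choose a small closed disk centered at $\zeta_0$, and then a small $\epsilon>0$. The map (11) sends the disk into its interior and multiplies $|\alpha|$ by at least $1+\epsilon$. Let $\mathcal K$ consist of $0$ and all states whose $\zeta$ lies in the disk. On $\mathcal K$ the norm is comparable to $|\alpha|$, so a large multiple of $2\pi$ serves as $\Theta$. □

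*Proof of Theorem 3.* Take $X$ from Proposition 2 and $\eta$ from Lemma 1. Choose $U\in\mathbb R^{n\times2}$ and $U_0\in\mathbb R^{d\times2}$ of rank two whose rows have empirical measures $\hat\nu$ and $\hat\nu_0$ approximating $\nu$ and $\nu_0$. We can arrange that $f_{\hat\nu}$ and $f_{\hat\nu_0}$ are within $\eta/2$ of $f_\nu$ and $f_{\nu_0}$ on the unit circle.

Write $D_k(r)=(p_i(r)r_i)_i$ for the power rule with weight $\delta_k$, in either dimension. Then

$$\delta_k^{-1}U^\top D_k(U\xi)=f_{\hat\nu}(\xi)+\frac{1-\delta_k}{\delta_kn}\,U^\top U\xi,\tag{12}$$

and likewise for $U_0$. Appending zero rows changes neither $f_{\hat\nu}$ nor $U^\top U$. Append enough of them to both matrices that the last term in (12) has norm at most $\eta|\xi|/2$ whenever $\delta_k\ge\underline\delta$.

Set $A_0=UU_0^\top$. For $z=(x,w)\in\mathbb R^d\times\mathbb R^n$, define

$$\Pi z=(U_0^\top x,\,-U^\top w),\qquad g_k(z)=\delta_k^{-1}\big(-D_k(A_0^\top w),\,D_k(A_0x)\big).$$

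By (12), $g^k=g_k(z^k)$ satisfies the first two conditions of (6).

It remains to compare an epoch with this field. Put

$$h=\sqrt{\frac{\tau\sigma}{nd}},\qquad\gamma'=\sqrt{\frac{n\sigma}{d\tau}},\qquad\lambda'=\frac{n\lambda}{\gamma'}.$$

By (10), the numbers $Th$, $\gamma'$ and $\lambda'$ tend to zero with $c$. Translate the saddle point to the origin and write $y=\gamma'w$. The primal and dual gradient maps are then scalar multiples of the two components of

$$F(x,w)=(F_x,F_w)=(A^\top w+\lambda'x,\ \gamma'w-Ax).$$

The inner updates become

$$\begin{aligned}x_j^+-x_j&=-\frac h{1+h\lambda'}\big[\lambda'x_j+(A^\top\tilde w)_j+na_{ij}(\bar w_i-\tilde w_i)\big],\\ w_i^+-w_i&=-\frac h{1+h\gamma'}\big[\gamma'w_i-(A\tilde x)_i-da_{ij}(\bar x_j-\tilde x_j)\big],\end{aligned}$$

with analogous formulas for $\bar x_j$ and $\bar w_i$. Hence every point computed in epoch $k$ lies within $O(Th)\|z^k\|$ of its snapshot $z^k$, and

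$$\mathbb E_k[z^{k+1}-z^k]=-Th\,\big(D_k(F_x(z^k)),\,D_k(F_w(z^k))\big)+O(T^2h^2)\|z^k\|.\tag{13}$$

The implied constants are uniform when $\lambda'$, $\gamma'$, $Th$ and $\|A-A_0\|$ are at most $1$.

Take $h_k=\delta_kTh$ and $v^k=(z^{k+1}-z^k)/h_k$. The preceding bounds fix the constant $C$ in Lemma 1, and hence $\eta'$. By (13) and uniform continuity, $\|\mathbb E_kv^k-g^k\|\le\eta'\|z^k\|$ once $c$ and $\|A-A_0\|$ are small. Lemma 1 completes the proof. □

**Remark 2.** The derivation of (13) applies to any rule evaluated at the snapshot. For a fixed ridge instance and a fixed ratio $\sigma/\tau$, an epoch is thus an iteration (5) for the map $F$ above, with step $Th$. By Theorems 1 and 2, both uniform sampling and the balanced rule (7) converge linearly once $Th$ is small. The divergence in Theorem 3 is therefore caused by the sampling rule.

### 3.2. Balanced Quadratic Sampling

We now give explicit parameters for the rule (7), allowing nonsmooth $g_j$ and $\phi_i^*$. Algorithm 1 scores each coordinate by its smallest subgradient, as in the GS-s rule of Nutini et al. (2015). This is the small-step limit of the gradient map. Maintaining $Ax$ and $A^\top y$ keeps every score current at a cost of $O(n+d)$ per iteration, the same order as a DSPDC iteration.

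---

**Algorithm 1** Balanced Quadratic Sampling

**Input:** steps $\tau,\sigma>0$, weight $\delta\in[0,1/2]$, and a point $(x,y)$ at which all $\partial g_j$ and $\partial\phi_i^*$ are nonempty.

**for** $t=0,1,2,\dots$ **do**

1. Compute the scores
$$s_j^x=\tau\operatorname{dist}^2\big(-\langle A^j,y\rangle/n,\ \partial g_j(x_j)\big),\qquad s_i^y=\frac\sigma n\operatorname{dist}^2\big(\langle a_i,x\rangle,\ \partial\phi_i^*(y_i)\big).$$
Let $E_x$ and $E_y$ be their averages and $E=E_x+E_y$. Stop if $E=0$.
2. Toss a fair coin.
3. On heads, draw $j$ with probability $(E-\delta E_x+\delta s_j^x)/(dE)$ and set $x_j\leftarrow\operatorname{prox}_{\tau g_j}(x_j-\tau\langle A^j,y\rangle/n)$.
4. On tails, draw $i$ with probability $(E-\delta E_y+\delta s_i^y)/(nE)$ and set $y_i\leftarrow\operatorname{prox}_{\sigma\phi_i^*}(y_i+\sigma\langle a_i,x\rangle)$.

**end for**

---

Let $E_t$ and $Q_t$ be the values of $E$ and of (8) for the scores at iteration $t$. Define

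$$\Gamma_t=\frac{Q_t}{E_t^2}=1+\delta\,\frac{\operatorname{Var}(s^x)+\operatorname{Var}(s^y)}{E_t^2},\qquad\Delta_t=\lambda\|x^t-x^*\|^2+\frac\gamma n\|y^t-y^*\|^2,$$

where the variances are taken over coordinates. After termination, the iterate is held fixed and $\Gamma_t=1$.

Call a primal coordinate *pinned* if $-\langle A^j,y^*\rangle/n\in\operatorname{int}\partial g_j(x_j^*)$, and a dual coordinate pinned if $\langle a_i,x^*\rangle\in\operatorname{int}\partial\phi_i^*(y_i^*)$. Let $d_*$ and $n_*$ count the primal and dual coordinates that are not pinned.

**Theorem 4.** *Run Algorithm 1 with*

$$\tau=\frac{\rho d}\lambda,\qquad\sigma=\frac{\rho n}\gamma,\qquad\rho=\frac1{\max\{n,d\}}\min\Big\{1,\ \frac{10^{-4}\,n\lambda\gamma}{\|A\|^2}\Big\}.$$

*Then*

$$\mathbb E_tQ_{t+1}\le\Big(1-\frac{\rho\,\Gamma_t}{32}\Big)Q_t,\qquad\Delta_t\le\frac{\sqrt{Q_t}}\rho.\tag{14}$$

*In particular, $\mathbb E\Delta_t\le\rho^{-1}\sqrt{Q_0}\,e^{-\rho t/64}$. If $w_*=d_*/d+n_*/n$ is positive, then almost surely*

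$$\limsup_{t\to\infty}\frac{\log\Delta_t}t\le-\frac\rho{64}\max\Big\{1,\frac\delta{w_*}\Big\}.\tag{15}$$

*Proof.* Use the variables $z=(x/\sqrt\tau,\ y/\sqrt{n\sigma})$, and let $i,j,k$ range over all $n+d$ coordinates. Set $w_i=1/d$ on the primal side and $w_i=1/n$ on the dual side, and let $W=\operatorname{diag}(w)$.

Problem (2) becomes $0\in(Sz)_i+\partial\psi_i(z_i)$ for all $i$. Here $S$ is skew-symmetric and couples only opposite sides, and $\psi_i$ is strongly convex with modulus $\rho/w_i\le1$. Each update is a proximal step with step size one. Since $\|S\|^2=\tau\sigma\|A\|^2/n$, the parameters give

$$\sum_jw_jS_{ji}^2\le\|W^{1/2}S\|^2\le\beta\rho,\qquad\beta=10^{-4}.\tag{16}$$

Let $r_i$ be the element of $(Sz)_i+\partial\psi_i(z_i)$ of least magnitude. Then $s_i=r_i^2$ and $E=\sum_iw_is_i$. Strong monotonicity gives

$$\Delta_t=\rho\sum_i\frac{(z_i-z_i^*)^2}{w_i}\le\langle r,z-z^*\rangle\le\sqrt{E\Delta_t/\rho}.$$

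Together with $E^2\le Q$, this proves the second part of (14).

For $i$ on side $\ell$, put $m_i=E-\delta E_\ell+\delta s_i$. Coordinate $i$ is selected with probability $w_im_i/(2E)$. By (9), $\partial Q/\partial s_i=2w_im_i$, so $Q$ is nondecreasing in each score. Also,

$$E/2+\delta s_i\le m_i\le E+\delta s_i.\tag{17}$$

*One update.* Suppose that $i$ is selected. The step $G=z_i-z_i^+$ belongs to $(Sz)_i+\partial\psi_i(z_i^+)$, so $(r_i-G)G\ge(\rho/w_i)G^2$. We can therefore write $G=\theta_ir_i$ with

$$\theta_i\ge0,\qquad1-\theta_i\ge\rho/(2w_i).\tag{18}$$

Put $t_j=S_{ji}\theta_ir_i$. The new residuals satisfy $|r_i^+|\le\theta_i|r_i|$, and $|r_j^+|\le|r_j-t_j|$ for $j\ne i$. Hence $s^+\le s+v$ componentwise, where

$$v_i=-\tfrac14(1-\theta_i)s_i,\qquad v_j=t_j^2-2r_jt_j\quad(j\ne i).$$

Since $Q$ is a quadratic form in the scores,

$$Q^+-Q\le2\sum_kw_km_kv_k+2w_i^2v_i^2+2\Big(\sum_{j\ne i}w_jv_j\Big)^2+\delta\sum_kw_kv_k^2.$$

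By (17), $(2w_i+\delta)|v_i|\le m_i$. The terms containing $v_i$ thus sum to at most $w_im_iv_i$.

For the other terms, let $Y=\sum_jw_jt_j^2$. From (16) and $\rho\le\min_kw_k$, we get $Y\le w_is_i\le E$ and $t_j^2\le s_i$. Consequently,

$$\Big(\sum_{j\ne i}w_jv_j\Big)^2\le(Y+2\sqrt{EY})^2\le9EY,\qquad\delta v_j^2\le(2m_i+8\delta s_j)\,t_j^2.$$

Using $18E+8\delta s_j\le36m_j$, we obtain

$$Q^+-Q\le-\tfrac14w_im_i(1-\theta_i)s_i-4\theta_ir_i\sum_jw_jm_jr_jS_{ji}+s_i\sum_jw_jS_{ji}^2(38m_j+2m_i).\tag{19}$$

*The expectation.* Define

$$u_i=w_im_ir_i,\qquad e_i=(1-\theta_i)u_i,\qquad H=\sum_i(1-\theta_i)u_i^2,\qquad P=\sum_iw_im_i^2s_i.$$

By (18), $\|e\|^2\le H$ and $\rho P\le2H$. Multiply (19) by $w_im_i$ and sum over $i$. The first term contributes $-H/4$.

The second term contributes $-4u^\top S(u-e)=4u^\top Se$. This cancellation is where the balanced rule is used. By (16),

$$4u^\top Se\le4\|W^{-1/2}u\|\,\|W^{1/2}Se\|\le4\sqrt{\beta\rho PH}\le4\sqrt{2\beta}\,H.$$

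For the third term, (17) shows that $s_j\le s_i$ implies $m_j\le2m_i$. Considering both orders of $s_i$ and $s_j$ gives $s_im_im_j\le2(s_im_i^2+s_jm_j^2)$. By (16), the third term therefore contributes at most $154\beta\rho P\le308\beta H$.

Since $4\sqrt{2\beta}+308\beta<1/8$, we conclude that

$$2E\cdot\mathbb E_t[Q^+-Q]\le-H/8\le-\rho P/16.$$

Euler's identity gives $Q=\sum_iw_im_is_i$, so $Q^2\le PE$ by the Cauchy–Schwarz inequality. This proves the first part of (14). The bound on $\mathbb E\Delta_t$ follows from $\Gamma_t\ge1$ and Jensen's inequality.

*The asymptotic rate.* By (14), $Q_t\exp\big(\frac\rho{32}\sum_{k<t}\Gamma_k\big)$ is a nonnegative supermartingale, and so it is almost surely bounded. In particular, $z^t\to z^*$ and $r^t\to0$.

If $i$ is pinned, there is $a>0$ such that $(Sz^t)_i+\partial\psi_i(z_i^*)\supset[-a,a]$ for all large $t$. By monotonicity of $\partial\psi_i$, the inequality $z_i^t\ne z_i^*$ would then force $|r_i^t|\ge a$. Hence eventually $z_i^t=z_i^*$ and $s_i=0$.

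Once all pinned scores vanish, the Cauchy–Schwarz inequality and (8) give

$$\delta E^2\le\delta w_*\sum_iw_is_i^2\le w_*Q.$$

Thus, unless the algorithm terminates, $\Gamma_t\ge\max\{1,\delta/w_*\}$ for all large $t$. Boundedness of the supermartingale now yields (15). □

**Remark 3.** Liu et al. (2021) obtain an improved rate for the ideal form of SPDC-AIS by assuming a lower bound on the dispersion of the gradient maps. In (14), dispersion enters through the computable factor $\Gamma_t$, and no such assumption is made. Uniform sampling is the case $\delta=0$, where $\Gamma_t=1$.

For the $(\ell_1+\ell_2)$-regularized SVM, an example is pinned when its optimal margin lies outside $[0,1]$. A feature is pinned when its $\ell_1$ optimality condition holds strictly. If $n=d$, $\delta=1/2$ and $\|A\|^2=O(n\lambda\gamma)$, then (15) gives asymptotically $O(n_*+d_*)$ iterations per digit of accuracy. This count is independent of the dimension, and the method needs no knowledge of the active sets.

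## 4. Conclusion

We have characterized the continuous, scale-invariant sampling rules that converge without importance weights on all strongly monotone Lipschitz problems. Every separate adaptive rule fails the criterion. Nontrivial mixed power rules on blocks of at least three coordinates can satisfy it only with exponent two. We have also shown that SPD1-VR-AIS can diverge on ridge regression, and that balanced quadratic sampling converges on (2) with a provable gain for sparse solutions.

The divergence results concern the expected error for small steps and, in Theorem 3, small $T\sqrt{\tau\sigma}$. They do not assert almost sure divergence, and they do not conflict with the tuned experiments of Liu et al. (2021). The rate in Theorem 4 is not accelerated in the condition number. We do not know whether the balanced rule admits an accelerated version.
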